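\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\RS}{\mathsf{RS}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\KK}{\mathbb K}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\lb}{\mathtt{[}}
\newcommand{\rb}{\mathtt{]}}
\title{A Myhill--Nerode Theorem for Finite-Semigroup Typing\\ of Linear Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A language is substitutable under a typing if nonempty words of equal type
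that share one context share all their contexts. For each fixed typing by a
finite semigroup, the substitutable context-free languages are learnable from
positive data. Kuriyama left open which context-free languages admit such a
typing. We settle the question for linear languages: a typing exists if and
only if, for some $k$, the words that fit any one context fall into at most
$k$ syntactic classes. Hence, if any finite coloring of words makes a linear
language substitutable, so does a finite semigroup. Linearity is needed. The
counting condition is already insufficient for a grammar whose derivations
branch once, and a language of Boolean formulas is substitutable under two
colors but under no finite semigroup. The general context-free case remains
open.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Substitutability says that two strings seen in one common context can be
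exchanged in every context. Clark and Eyraud~\cite{ce} showed that this
assumption makes context-free languages identifiable from positive data in
the sense of Gold~\cite{gold}. Yoshinaka~\cite{yoshinaka} weakened it by
comparing only strings that agree on a prefix and a suffix of prescribed
lengths. Kuriyama~\cite{kuriyama} compares only strings with the same image
under a morphism $s:\Sigma^+\to\mathsf S$ into a finite semigroup. Each such
\emph{typing} gives a learnable class. For fixed $s$, the linear targets in
that class have characteristic samples polynomial in the size of a linear
grammar~\cite[Section~8]{kuriyama}.

The reach of this method is described by the class $\RS$ of languages that
are substitutable under some typing. Its definition quantifies over all finite
semigroups, and \cite{kuriyama} ends with the problem of characterizing its
context-free members.

Say that two words \emph{conflict} if they share a context but are not
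syntactically congruent. A typing works exactly when it separates all
conflicting pairs. For instance, in
$\{a^ncb^n:n\ge0\}\cup\{a^ndb^{2n}:n\ge0\}$ the letters $c$ and $d$ conflict,
and it is enough to record which of them occurs in a word. Every proof of
non-membership in \cite{kuriyama} rests on one obstruction, an infinite set of
pairwise conflicting words. More generally, a typing with $k$ values allows
at most $k$ syntactic classes of nonempty words to fit any one context.

There is no evident reason for a converse. A bound for each context does not
provide one finite coloring that serves all contexts. Even given a coloring,
its classes need not be regular: the graph joining $a^n$ to $a^{2n}$ for
$n\ge1$ is a union of paths, yet every finite semigroup identifies the two
ends of some edge. We show that both failures occur among context-free
languages and that neither occurs among linear languages.

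\paragraph{Relation to earlier work.}
The obstruction lemma of \cite[Section~9.3]{kuriyama} is the closest earlier
result. Later papers of Kuriyama study the least size of a typing
\cite{kuriyama-compression,kuriyama-tradeoffs}. We take the word ``conflict''
from the second, which uses sets of pairwise conflicting words for lower
bounds on a family of finite languages. We know of no earlier converse to
these bounds for nonregular linear languages. Colorings with regular color
classes have been studied for automatic graphs by Barcel\'o, Figueira and
Morvan~\cite{bfm}. The conflict graph of a linear language need not be
automatic, because its two halves may grow at different rates.

Several of our tools come from elsewhere. Measuring factors by their shortest
equivalents follows the treatment of context-free groups by Muller and
Schupp~\cite{ms}. The transducers of Section~\ref{sec:cross} resemble the
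one-turn automata that Autebert and Boasson~\cite{ab} and Kanazawa and
Kapp\'e~\cite{kk} build for the reduced contexts of a fixed word. Passing from
transducers to matrices over a division ring is the idea of Harju and
Karhum\"aki~\cite{hk}. Lemma~\ref{lem:hull} is the linear-hull construction of
Bell and Smertnig~\cite{bs}; see also~\cite{cp}. Lexicographic selection is
used as in \cite{johnson,sds}. Coloring a word by where it first differs from
a neighbor goes back to Cole and Vishkin~\cite{cv}, and the tree rotation in
Proposition~\ref{prop:formula} is in the spirit of \cite{bc,kopczynski}.

\subsection{Contributions and main results}

The \emph{local index} of a language is the supremum, over all contexts, of
the number of syntactic classes that fit the context.

\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2.4em]
\item \emph{A characterization for linear languages.}
A linear language belongs to $\RS$ if and only if its local index is finite
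(Theorem~\ref{thm:main}). No determinism, unambiguity or center marker is
assumed. The Myhill--Nerode theorem obtains a finite monoid from a bound on
the total number of syntactic classes. Here a bound for each context is
enough to obtain a typing.

\item \emph{Finite semigroups are as strong as arbitrary colorings on linear
targets.}
Reconstruction from positive data works with any finite coloring that
separates conflicts (Proposition~\ref{prop:color}). By the theorem, the
linear languages reached in this way are exactly those already reached by
finite semigroups.

\item \emph{Limits of the characterization.}
A linear language can lie outside $\RS$ without having an infinite set of
pairwise conflicting words (Proposition~\ref{prop:hamming}). For context-free
languages, a two-coloring need not yield a typing
(Proposition~\ref{prop:formula}). Finite local index need not even yield a
finite coloring once each derivation may use one nonlinear production
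(Proposition~\ref{prop:fork}).
\end{enumerate}

We do not characterize the nonlinear members of $\RS$. The theorem asserts
that a typing exists; we give no algorithm for finding it.

\section{Preliminaries}

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty word, and $w^R$ the
reversal of $w$. The \emph{positions} of $w$ are $0,\ldots,|w|$, and the
interval $[i,j]$ spells the factor $w[i,j]$ between positions $i$ and $j$. Two
occurrences of factors are \emph{disjoint} if one ends no later than the
other begins.

For $L\subseteq\Sigma^*$, a word $x$ \emph{fills} the context $(u,v)$ if
$uxv\in L$, and $\D_L(x)$ is the set of contexts that $x$ fills. We write
$x\equiv y$ if $\D_L(x)=\D_L(y)$. This is the syntactic congruence of $L$.
Unless otherwise stated, a \emph{class} is a class $[x]$ of $\equiv$. For a
class $D=[x]$ we write $pDq$ for $[pxq]$. A word or class is \emph{live} if
it fills some context. A context-free grammar is \emph{linear} if no
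right-hand side has two nonterminals.

\subsection{Finite congruences and rational relations}

A \emph{finite congruence} is a congruence of finite index on $\Sigma^*$.
Given finitely many regular languages, there is a finite congruence that
saturates each of them. A relation is \emph{rational} if a finite transducer
computes it. Rational relations are closed under composition, inversion,
reversal of both components, and restriction of either component to a regular
set, and they map regular sets to regular sets~\cite{berstel}. A tuple of
words of equal length is viewed as a word over a product alphabet. Regular
sets of such tuples are closed under Boolean operations and projection.

\begin{lemma}[transfer]\label{lem:transfer}
Let $\approx$ be a finite congruence. Let $\mathcal R_1,\ldots,\mathcal R_m$
be relations on $\Sigma^*$, each of which is rational, possibly after one
component is reversed. There is a finite congruence $\approx'$ refining
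$\approx$ such that the following hold whenever $x\approx'y$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If $(x,x')\in\mathcal R_i$, then $(y,y')\in\mathcal R_i$ for some
$y'\approx x'$.
\item If $x=x_1x_2x_3$, then $y=y_1y_2y_3$ for some $y_j\approx x_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\approx'$ saturate the regular sets $K$, $\mathcal R_i^{-1}(K)$ and
$KK'K''$, for all $\approx$-classes $K,K',K''$.
\end{proof}

\section{Conflicts and the Local Index}

\begin{definition}
Words $x,y\in\Sigma^*$ \emph{conflict} in $L$ if they fill a common context
and $x\not\equiv y$. A \emph{conflict set} is a set of pairwise conflicting
words. A \emph{coloring for $L$} is a map from $\Sigma^*$ to a finite set that
takes different values on conflicting words. The \emph{local index} of $L$ is
\[
 \iota(L):=\sup_{u,v\in\Sigma^*}\bigl|\{[x]:uxv\in L\}\bigr|.
\]
\end{definition}

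By definition, $L\in\RS$ if some morphism from $\Sigma^+$ to a finite
semigroup separates all conflicting pairs of nonempty words. The empty word
can be given a type of its own by adjoining a new identity
\cite[Section~2.2]{kuriyama}. Thus $L\in\RS$ if and only if some finite
congruence separates all conflicting pairs. For regular $L$, the congruence
$\equiv$ does so.

\subsection{Reconstruction from a coloring}

The operator of \cite[Section~4.1]{kuriyama} makes sense for any map $\gamma$
from words to a finite set. For a finite sample $K$, the grammar
$\Rec_\gamma(K)$ has a nonterminal $\langle x\rangle$ for each nonempty factor
of a sample word. Its productions are
$\langle xy\rangle\to\langle x\rangle\langle y\rangle$ and
$\langle a\rangle\to a$, together with $\langle x\rangle\to\langle y\rangle$
whenever $\gamma(x)=\gamma(y)$ and $x,y$ fill a common context in $K$. The
start symbol rewrites to $\langle w\rangle$ for nonempty $w\in K$, and to
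$\lambda$ if $\lambda\in K$. The usual witness argument does not need
$\gamma$ to be a morphism.

\begin{proposition}\label{prop:color}
If $\gamma$ is a coloring for a context-free language $L$, there is a finite
$F\subseteq L$ such that $\Rec_\gamma(K)$ generates $L$ for every finite $K$
with $F\subseteq K\subseteq L$.
\end{proposition}
\begin{proof}
For $K\subseteq L$, the symbol $\langle x\rangle$ derives only words congruent
to $x$, so only words of $L$ are generated. Take a reduced grammar in Chomsky
normal form for $L\setminus\{\lambda\}$. For each nonterminal $A$, fix a
terminal context $(u_A,v_A)$ in which it occurs, using the empty context for
the start symbol. Let $\Omega_A$ contain one yield of $A$ of each color that
occurs among its yields. Put $u_Azv_A$ into $F$ for all $z\in\Omega_A$, for
$z=a$ if $A\to a$, and for all $z\in\Omega_B\Omega_C$ if $A\to BC$. Add
$\lambda$ if $\lambda\in L$. Each such $z$ has the color of some
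$z'\in\Omega_A$, so $\langle z'\rangle\to\langle z\rangle$ is a production. By
induction on derivations, every yield of $A$ is derived from
$\langle z'\rangle$ for some $z'\in\Omega_A$.
\end{proof}

\subsection{Main theorem}

\begin{theorem}[typable linear languages]\label{thm:main}
For a linear language $L$, the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $L\in\RS$;
\item $L$ has a coloring;
\item the conflict sets of $L$ have bounded size;
\item $\iota(L)$ is finite.
\end{enumerate}
\end{theorem}

Each condition implies the next for every language. In
Sections~\ref{sec:center}--\ref{sec:typing} we fix a nonempty linear language
$L$ with $k:=\iota(L)<\infty$ and prove~(i).

Section~\ref{sec:center} shows that a word of $L$ has essentially one center,
and that the words occurring beside a center form a regular set.
Section~\ref{sec:cross} maps these words rationally to representatives, at
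most $k$ per class. Section~\ref{sec:typing} separates representatives at
their first difference and then extends the separation to all factors.

\section{The Center of a Word}\label{sec:center}

\subsection{Short words and chains}

The \emph{norm} $\nu(x)$ is the least length of a word congruent to $x$. It
satisfies $\nu(xy)\le\nu(x)+\nu(y)$. A word or class is \emph{$r$-short} if it
is live and has norm at most $r$. There are finitely many $r$-short classes. A
live word is \emph{tame} if its class is a regular language, and \emph{wild}
otherwise.

\begin{lemma}[bounded cancellation]\label{lem:cancel}
There is a nondecreasing function $\phi:\mathbb N\to\mathbb N$, with
$\phi(r)\ge r$, such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item For a live class $C$ and words $u,v$, the words $x$ with $uxv\in C$ lie
in at most $k$ classes.
\item If $u$, $v$ and $uxv$ are $r$-short, then $x$ is $\phi(r)$-short.
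\item A live class is regular if and only if the prefixes of its words have
bounded norm.
\item Every factor of a tame $r$-short word is tame and $\phi(r)$-short.
\end{enumerate}
\end{lemma}
\begin{proof}
If the words of $C$ fill $(u',v')$, then the words in (i) fill $(u'u,vv')$.
This proves (i). Item (ii) follows, since there are finitely many triples of
$r$-short classes.

If $C$ is regular, every factor of a word of $C$ can be completed to a word of
$C$ by a context of bounded length. By (ii), these factors have bounded norm.
Conversely, if the prefixes of the words of $C$ lie in finitely many classes,
these classes and a sink form an automaton for $C$. This proves (iii).

If $y$ is a factor of a tame word $x$, every prefix of a word of $[y]$ is a
factor of a word of $[x]$, so $y$ is tame. As there are finitely many
$r$-short classes, we can enlarge $\phi$ to obtain (iv).
\end{proof}

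An \emph{$r$-chain} in $w$ is a sequence of intervals that ends with
$[0,|w|]$, in which each interval extends its predecessor by one letter and
every interval spells an $r$-short word. We often identify an interval with
the word it spells.

\begin{lemma}[existence of chains]\label{lem:chain}
There is $r_0$ such that every word of $L$ has an $r_0$-chain starting at a
single position. For each live class $C$, the same holds for the words of $C$,
with a constant depending on $C$.
\end{lemma}
\begin{proof}
Take a reduced grammar for $L$ with productions of the forms $A\to aB$,
$A\to Ba$, $A\to B$ and $A\to\lambda$. The yields of a nonterminal fill a
common context, so they have bounded norm. A derivation, read backwards,
gives the first claim.

Let the words of $C$ fill $(u,v)$, and let $w\in C$. Take the members of an
$r_0$-chain in $uwv$ that meet the interval of $w$, intersect them with that
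interval, and delete repetitions. The first intersection is a single position.
Each member loses at most $|u|$ letters on the left and $|v|$ on the right, so
Lemma~\ref{lem:cancel}(ii) bounds the norms.
\end{proof}

\begin{lemma}[uniqueness of the wild part]\label{lem:unique}
No live word has two disjoint wild factors. In particular, $\lambda$ is tame.
\end{lemma}
\begin{proof}
A live word with a wild factor is wild. So suppose that $cd$ is live and $d$
is wild; it suffices to prove that $c$ is tame. Choose $r\ge\nu(c),\nu(d)$ as
in Lemma~\ref{lem:chain} for the class $[cd]$. Let $c'\equiv c$ be arbitrary
and put $\ell:=|c'|$.

By Lemma~\ref{lem:cancel}(ii) and (iii), there is $d'\equiv d$ such that
$w:=c'd'$ has a prefix of norm greater than $\ell+r$. Take a shortest such
$d'$. Put $\eta(i):=\nu(w[0,i])$, and let $\eta(m)>\ell+r$, so that $m>\ell$.
Fix an $r$-chain in $w$ starting at a position $o$.

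If $[i,j]$ is a member with $i\le\ell$, then $\eta(j)\le\ell+r$, so $j\ne m$.
Every position from $o$ onwards is the right end of a member. Hence $o>\ell$,
and there is a member $[\ell,j_0]$. Every position from $j_0$ onwards is the
right end of a member whose left end is at most $\ell$. Hence $m<j_0$.

By the minimality of $d'$, the suffix $w[j_0,|w|]$ is therefore a shortest
word of its class. Both $d'$ and $w[\ell,j_0]$ are $r$-short, so this suffix
has length at most $\phi(r)$. Thus $\eta(j)\le2r+\phi(r)$ for all $j\ge j_0$.
Each $i\le\ell$ is the left end of a member $[i,j]$ with $j\ge j_0$, and
Lemma~\ref{lem:cancel}(ii) gives $\eta(i)\le\phi(2r+\phi(r))$. This bound does
not depend on $c'$, so $c$ is tame.
\end{proof}

\begin{lemma}[moving the start of a chain]\label{lem:move}
For every $r$ there is $r'\ge r$ with the following property. If $p,q$ are
tame, $|t|\le r$, and $ptq$ is $r$-short, then $ptq$ has an $r'$-chain
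starting at the displayed occurrence of $t$.
\end{lemma}
\begin{proof}
Let $n$ be a constant of Lemma~\ref{lem:chain} that serves all $r$-short
classes, and take an $n$-chain in $ptq$ starting at a position. Let $I$ be the
interval of $t$, and let $J$ be the first member that meets $I$. Then $J$ is a
position of $I$, a suffix of $p$, or a prefix of $q$, so it spells a tame
word. Extend $I$ letter by letter to $I\cup J$. By
Lemma~\ref{lem:cancel}(iv), the norms are at most $r+\phi(n)$. Continue with
the unions of $I$ and the later members, which have norm at most $r+n$, and
delete repetitions.
\end{proof}

\subsection{Centers and side words}

The language $L$ is a union of at most $k$ classes. If all are regular, then
$L$ is regular and we are done. So assume that $L$ contains a wild word.

For each wild $w\in L$, fix an $r_0$-chain starting at a position, and call
its first wild member the \emph{center} of $w$. A center consists of a tame
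$r_0$-short word and one more letter. Put $r_1:=\phi(r_0)+1$. Then
\begin{equation}\label{eq:flat}
\text{every factor of a center, or of a tame word of $L$, is $r_1$-short.}
\end{equation}

Let $Y$ be the set of words that occur in some word of $L$ disjointly from a
wild $r_0$-short factor. We call them \emph{side words}.

\begin{proposition}\label{prop:side}
The set $Y$ is regular, closed under taking factors, and a union of classes of
tame words. For each word $t$ and live class $C$, the relation
\[
 \{(p^R,q):p,q\in Y,\ ptq\in C\}
\]
is rational.
\end{proposition}
\begin{proof}
Closure under factors and under $\equiv$ is immediate, and side words are tame
by Lemma~\ref{lem:unique}. We may assume that $t$ is live. Take $r'$ from
Lemma~\ref{lem:move} for $r=\max\{|t|,\nu(C)\}$. Consider the two-tape
automaton on the $r'$-short classes with initial state $[t]$ and final state
$C$. It moves from $D$ to $aD$ on reading $a$ from the first tape, and to $Da$
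on reading $a$ from the second. It accepts $(p^R,q)$ only if $ptq\in C$, and
it accepts every such pair with $p,q$ tame.

If $t$ is wild, then $p$ and $q$ are necessarily tame. So for each of the
finitely many wild $t$ with $|t|\le r_0$, the relation
$\{(p^R,q):ptq\in L\}$ is rational. The set $Y$ consists of the factors of
these words $p$ and $q$, so it is regular. Restricting the automaton to side
words proves the last claim.
\end{proof}

\section{A Bounded Cross-Section for Side Words}\label{sec:cross}

\subsection{Partners}

Let $t$ be a live word with $|t|\le r_1$, and let $C$ be an $r_1$-short class.
Each of the conditions $xtz\in C$ and $ztx\in C$, on a pair of side words
$x,z$, is called a \emph{frame}. If the condition holds, $z$ is a
\emph{partner} of $x$ in that frame. There are finitely many frames, and we
fix an order on them.

\begin{lemma}[partners determine classes]\label{lem:partner}
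Every side word has a partner in some frame. Two side words are congruent if
and only if they have the same partners in every frame.
\end{lemma}
\begin{proof}
Congruent words have the same partners. Let $x\in Y$ and $w=uxv\in L$. We find
a frame and a partner of $x$ such that every $y$ with this partner fills
$(u,v)$. If $x$ is $r_1$-short, take $t=z=\lambda$ and $C=[x]$.

Otherwise, by \eqref{eq:flat}, $w$ has a center $[i_c,j_c]$ that does not
contain the interval $[i,j]$ of $x$. Since $x$ is tame, it does not contain
the center either. By symmetry assume that $i<i_c$ and $j<j_c$. Let $[i,j_2]$
be a member of the chain. If $j\le i_c$, let $[j,j_1]$ be an earlier member
that contains the center. If $j>i_c$, put $j_1:=j_c$. In both cases
$w[j,j_1]$ is congruent to a word $t$ with $|t|\le r_1$, and $z:=w[j_1,j_2]$
is a side word. The class $C$ of $w[i,j_2]$ is $r_0$-short and contains $xtz$.
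If $ytz\in C$, then $uyv\in L$.
\end{proof}

Let $r_2$ be the constant that Lemma~\ref{lem:move} gives for $r_1$, and put
$r_3:=\phi(r_2+1)$. Let $Z$ be the set of side words that have no $r_3$-short
factor of length greater than $r_3$. The tame $r_3$-short words form a regular
set, so $Z$ is regular. If a word is shortest in its class, so are its
factors. Hence $Z$ meets every class of side words, and
Lemma~\ref{lem:partner} remains true when only partners in $Z$ are counted.

For the frame $xtz\in C$, define a transducer that reads $x$ from right to
left. Its states are the $r_2$-short classes, and it starts in $[t]$.
\begin{itemize}[nosep]
\item In state $D$, on the letter $a$, it may write a word $e$ with
$|e|\le r_3$ and move to $aDe$. This is allowed if $aDe$ is $r_2$-short and
$aDe'$ is not $r_2$-short for any proper prefix $e'$ of $e$.
\item At the end of the input, in state $D$, it may write a word $e$ with
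$|e|\le r_3$ and $De=C$.
\end{itemize}
A deterministic automaton running in parallel checks that the total output
lies in $Z$. For a frame $ztx\in C$ we use the mirror image, which reads $x$
from left to right and writes $z^R$.

\begin{lemma}\label{lem:runs}
For $x\in Y$, the accepting runs on $x$ correspond bijectively to the partners
of $x$ in $Z$.
\end{lemma}
\begin{proof}
An accepting run writes a partner in $Z$. For a given state and letter, no
permitted output is a proper prefix of another, and the output determines the
next state. So different runs on $x$ write different words.

Conversely, let $x=a_n\cdots a_1$, and let $z\in Z$ be a partner.
Lemma~\ref{lem:move} gives $j_1\le\cdots\le j_n$ such that each word
$a_i\cdots a_1t\,z[0,j_i]$ is $r_2$-short. For $i=1,\ldots,n$, let $e_i$ be
the shortest word such that $e_1\cdots e_i$ is a prefix of $z$ and
$a_i\cdots a_1te_1\cdots e_i$ is $r_2$-short. By induction, $e_i$ exists and
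$|e_1\cdots e_i|\le j_i$. Let $e_{n+1}$ be the rest of $z$. Each $e_i$ is
$r_3$-short by Lemma~\ref{lem:cancel}(ii), so $|e_i|\le r_3$ because $z\in Z$.
These words are the outputs of an accepting run.
\end{proof}

\begin{lemma}[linear representation]\label{lem:linear}
There are a division ring $\KK\supseteq\mathbb Q$, a morphism
$\mu:\Sigma^*\to\KK^{d\times d}$, a row vector $\alpha$ and a matrix $\beta$
such that, for $x,y\in Y$,
\[
 x\equiv y\quad\Longleftrightarrow\quad\alpha\mu(x)\beta=\alpha\mu(y)\beta .
\]
\end{lemma}
\begin{proof}
Reverse the transducers that read from right to left. Each transducer is then
a weighted automaton over the free algebra $\mathbb Q\langle\Sigma\rangle$. By
Lemma~\ref{lem:runs}, its value on $x\in Y$ is the sum of $z^R$ over the
partners $z\in Z$ of $x$ in its frame. Take the direct sum of these automata,
with one column of $\beta$ for each frame, and apply Lemma~\ref{lem:partner}.
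By the Mal'cev--Neumann theorem, $\mathbb Q\langle\Sigma\rangle$ embeds in a
division ring~\cite{neumann}.
\end{proof}

\subsection{A canonical partner}

For $x\in Y$, take the first frame in which $x$ has a partner. The
\emph{selected run} on $x$ is the accepting run of that frame whose output is
least in dictionary order. Let $f(x)$ be this output followed by a letter
naming the frame. For frames read from right to left, reverse $f(x)$. Then
\begin{equation}\label{eq:f}
\text{$f$ is constant on classes, and each fiber of $f$ meets at most $k$
classes,}
\end{equation}
the second assertion by Lemma~\ref{lem:cancel}(i).

The selected runs of a frame, viewed as words of transitions, form a regular
set. Indeed, the side words with no partner in an earlier frame form a regular
set by Proposition~\ref{prop:side}. Moreover, the outputs permitted on a letter
are prefix-free, so the order of two total outputs on the same input is decided
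at the first step where the runs differ. A product automaton can therefore
detect a smaller run.

\begin{lemma}[coding]\label{lem:code}
There are a finite alphabet $\Delta$, a rational function
$\kappa:Y\to\Delta^*$, a morphism $\rep:\Delta^*\to\Sigma^*$ and a
letter-to-letter morphism $\out$ on $\Delta^*$ such that
$\rep(\kappa(x))\equiv x$ and $\out(\kappa(x))=f(x)$ for all $x\in Y$.
\end{lemma}
\begin{proof}
Append the name of the frame to the last output of the selected run, and cut
the run after each step with nonempty output. A stretch of input read without
output leads from one $r_2$-short class to another, so it is $r_3$-short. Each
piece thus reads a tame $(r_3+1)$-short factor of $x$.

A letter of $\Delta$ is a pair consisting of an output letter and a word of
length at most $r_3+1$; the morphisms $\out$ and $\rep$ are the two
projections. Replace each piece by a word over $\Delta$ whose first components
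spell its output. Its second components are a fixed shortest representative of
the class of the factor read, followed by empty words. For frames read from
right to left, reverse the order of the letters in the result. This defines
$\kappa(x)$. The function is rational because the selected runs form a regular
set and the finitely many classes involved are regular.
\end{proof}

\subsection{Selecting representatives}

Among $k+1$ side words with the same value of $f$, two are congruent. We do not
need to decide congruence with a finite automaton. It is enough that an
automaton can point to one congruent pair, and the next lemma provides this.

\begin{lemma}[linear hull; cf.~\cite{bs}]\label{lem:hull}
Let $R\subseteq\Gamma^*$ be regular, let $\mu:\Gamma^*\to\KK^{n\times n}$ be a
morphism, and let $\alpha\in\KK^n$. Suppose that $\alpha\mu(R)$ is covered by
left subspaces $V_1,\ldots,V_m$. Then $R$ is a union of regular sets
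$R_1,\ldots,R_m$ with $\alpha\mu(R_j)\subseteq V_j$.
\end{lemma}
\begin{proof}
Call a finite union of subspaces \emph{closed}, and call its maximal subspaces
its \emph{components}. Since $\KK\supseteq\mathbb Q$, a subspace contained in
a finite union of subspaces is contained in one of them. Passing to a smaller
closed set replaces some components by finitely many of lower dimension, so
there is no infinite descending sequence of closed sets. The intersection of
two closed sets is closed. Hence every set has a least closed superset.

Take an accessible deterministic automaton for $R$. For a state $q$, let $H_q$
be the least closed set containing $\alpha\mu(w)$ for all words $w$ leading to
$q$. Preimages of closed sets under linear maps are closed, so
$H_q\mu(a)\subseteq H_{qa}$. For each component $U$ of $H_q$ and each letter
$a$, choose a component of $H_{qa}$ containing $U\mu(a)$. Starting from a
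component that contains $\alpha$, we obtain a finite deterministic automaton
on pairs $(q,U)$ such that $\alpha\mu(w)\in U$ after reading $w$. If $q$ is
accepting, then $H_q\subseteq V_1\cup\cdots\cup V_m$, so $U$ lies in some
$V_j$. Let $R_j$ consist of the words leading to a pair with $q$ accepting and
$U\subseteq V_j$.
\end{proof}

\begin{proposition}[bounded cross-section]\label{prop:cross}
There are a regular set $X\subseteq Y$ with at most $k$ words in each class,
and a rational relation $\mathcal R\subseteq Y\times X$ with domain $Y$ that
relates only congruent words.
\end{proposition}
\begin{proof}
Put $W:=\kappa(Y)$. By a \emph{fiber} we mean a fiber of $\out$ in $W$. The
words in a fiber have equal length, and the tuples $(w_0,\ldots,w_k)$ of words
from a common fiber form a regular set. Assign to such a tuple the vector
$(v_0,\ldots,v_k)$ with $v_i=\alpha\mu(\rep(w_i))$, in the notation of
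Lemma~\ref{lem:linear}. It is computed by a block-diagonal morphism. By
\eqref{eq:f}, it lies in one of the subspaces defined by $v_i\beta=v_j\beta$
with $i<j$.

Lemma~\ref{lem:hull} covers the tuples by regular sets $R_{ij}$ on which
$\rep(w_i)\equiv\rep(w_j)$. Project $R_{ij}$ to the coordinates $i,j$, and let
$E$ be the reflexive and symmetric closure of the union of these projections.
Then $E$ is a regular set of pairs from common fibers. It relates only words
with congruent images under $\rep$, and among any $k+1$ words of a fiber it
relates some two.

Define regular sets $N_1,N_2,\ldots$ as follows. From each fiber, $N_i$ takes
the lexicographically least word that is not $E$-related to a word of
$N_1\cup\cdots\cup N_{i-1}$, if there is one. A word of $N_{k+1}$ would give
$k+1$ pairwise unrelated words in one fiber. So every word of $W$ is related
to a word of $N:=N_1\cup\cdots\cup N_k$. Put
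\[
 X:=\rep(N),\qquad
 \mathcal R:=\{(x,\rep(w)):x\in Y,\ w\in N,\ (\kappa(x),w)\in E\}.
\]
By \eqref{eq:f}, words of $N$ with congruent images lie in one fiber, and a
fiber contains at most $k$ words of $N$.
\end{proof}

\section{Construction of the Typing}\label{sec:typing}

\subsection{Separation at the first difference}

Let $\Lambda\subseteq\Sigma^*{\bullet}\,\Sigma^*$, where $\bullet$ is a new
letter. A position $i$ of $w$ is \emph{marked} if
$w[0,i]\bullet w[i,|w|]\in\Lambda$.

\begin{lemma}\label{lem:first}
Suppose that $\Lambda$ is regular and that every word has at most $m$ marked
positions. Then there is a finite congruence that separates any two distinct
words whose longest common prefix ends at a position marked in both.
\end{lemma}
\begin{proof}
Let $\mathcal A$ be a deterministic automaton for $\Lambda$ with $n$ states.
Call a position $i$ of $w$ \emph{pending} if it is marked in some extension
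$wz$. Its \emph{state} is the state of $\mathcal A$ after
$w[0,i]\bullet w[i,|w|]$. Pending positions with the same state are marked in
a common extension, so $w$ has at most $mn$ pending positions.

Name the positions from left to right. Position $j$ receives the least number
in $\{0,\ldots,mn\}$ that is not the name of an earlier position pending in
$w[0,j]$. This name depends only on $w[0,j]$. A position pending in $w$ is
pending in every prefix of $w$ that contains it, so the pending positions of
$w$ have distinct names.

A finite deterministic automaton can maintain the state of $\mathcal A$ on $w$
and, for each pending position, its name, its state and the letter after it
(a blank for the last position). For two words as in the statement, the end of
the common prefix is pending in both. It has the same name in both and is
followed by different symbols. So the automaton reaches different states on
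the two words, and its transition congruence separates them.
\end{proof}

\begin{lemma}[common partners]\label{lem:common}
For every $r$ there is a finite congruence $\approx$ with the following
property. If $x,y,z\in Y$, $|t|\le r$, both $xtz$ and $ytz$ are $r$-short, and
$x\approx y$, then $x\equiv y$. The same holds with $ztx$ and $zty$.
\end{lemma}
\begin{proof}
Finite congruences can be intersected, so by symmetry it suffices to prove the
first statement for one $t$. Call $x,y\in Y$ \emph{neighbors} if some $z\in Y$
makes both $xtz$ and $ytz$ $r$-short. This depends only on their classes.
Applying Lemma~\ref{lem:cancel}(i) first to $z$ and then to $y$ shows that the
neighbors of a word lie in boundedly many classes. By
Proposition~\ref{prop:cross}, each word of $X$ has boundedly many neighbors in
$X$.

Let $\Lambda$ consist of the words $x'\bullet c$ such that $x'c\in X$ and $c$
is the longest common suffix of $x'c$ and a different neighbor $y'c\in X$.
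Each word has boundedly many marked positions. We show that $\Lambda$ is
regular.

If $z$ witnesses that $x'c$ and $y'c$ are neighbors, then
Lemma~\ref{lem:move} gives a factorization $z=z_1z_2$ with $ctz_1$
$r'$-short. Hence $x'\bullet c\in\Lambda$ if and only if there are a live word
$t'$ with $|t'|\le r'$ and words $y',z_1,z_2$ such that:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $ctz_1\equiv t'$;
\item $x't'z_2$ and $y't'z_2$ are $r$-short;
\item $x'c,y'c\in X$, $z_1z_2\in Y$, and $x',y'$ have different last symbols,
where the last symbol of $\lambda$ is a blank.
\end{enumerate}
Condition (c) defines a finite union of products of five regular subsets of
$Y$, one for each of $x',y',c,z_1,z_2$. Fix $t'$ and one such product.
Conditions (a) and (b) then have no variable in common. By
Proposition~\ref{prop:side}, the words $c$ for which (a) can be satisfied form
a regular set, and so do the words $x'$ for which (b) can be satisfied. Thus
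$\Lambda$ is regular.

The mirror image of Lemma~\ref{lem:first} gives a finite congruence
$\approx_0$ that separates distinct neighbors in $X$. Obtain $\approx$ from
$\approx_0$ and $\mathcal R$ by Lemma~\ref{lem:transfer}. If $x\approx y$ are
neighbors, there are $\bar x,\bar y\in X$ with $\bar x\equiv x$,
$\bar y\equiv y$ and $\bar x\approx_0\bar y$. These are neighbors too, so
$\bar x=\bar y$.
\end{proof}

\subsection{From common partners to common contexts}

\begin{lemma}[typed cancellation]\label{lem:typed}
There is a finite congruence $\approx$ such that $pxq\in Y$, $pxq\equiv pyq$
and $x\approx y$ together imply $x\equiv y$.
\end{lemma}
\begin{proof}
For each frame, restrict its transducer to the selected runs by taking the
product with an automaton for those runs. Let $\approx$ refine the congruence
of Lemma~\ref{lem:common} for $r_2$. Require also that equivalent words can be
read between the same pairs of states in each restricted transducer.

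The congruent side words $pxq$ and $pyq$ use the same frame; by symmetry,
assume that it is read from right to left. The selected run on $pxq$ writes
$z_qz_xz_p$, where $z_x$ is written while reading $x$. Replace this part of
the run by a path that reads $y$ between the same states, and let $z_y$ be its
output. The result is the selected run on $pyq$. By \eqref{eq:f},
$z_qz_xz_p=z_qz_yz_p$, so $z_x=z_y$.

If the replaced part leads from the class $D$ to the class $D'$, then
$xDz_x=D'=yDz_x$. Both classes are $r_2$-short, and $x,y,z_x$ are side words.
Lemma~\ref{lem:common} gives $x\equiv y$.
\end{proof}

\begin{proposition}[conflicts beside a center]\label{prop:beside}
There is a finite congruence $\approx_1$ such that $x\approx_1y$ implies
$x\equiv y$ in each of the following cases:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item every prefix of $x$ is $r_1$-short;
\item $x$ and $y$ fill a context $(u,v)$ in which $u$ or $v$ has a wild
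$r_0$-short factor.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), use the transition congruence of the automaton that tracks the class
of its input while that class is $r_1$-short and enters a sink otherwise.

For (ii), intersect it with the congruences of Lemma~\ref{lem:typed} and of
Lemma~\ref{lem:common} for $r_0$. By symmetry let $v=qcz$, where $c$ is wild
and congruent to a word $t$ with $|t|\le r_0$. Then $uxq$, $uyq$ and $z$ are
side words, and $uxq\approx_1uyq$. The words $uxq\,t\,z$ and $uyq\,t\,z$ lie
in $L$, so they are $r_0$-short. Lemma~\ref{lem:common} gives
$uxq\equiv uyq$, and Lemma~\ref{lem:typed} gives $x\equiv y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to prove that (iv) implies (i). For all $t$ with $|t|\le r_0$ and
all $r_0$-short classes $C$, consider the relations
$\{(p,q)\in Y^2:ptq\in C\}$ and their inverses. By
Proposition~\ref{prop:side}, Lemma~\ref{lem:transfer}(i) applies to these
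relations and $\approx_1$. Call the resulting congruence $\approx_2$. Obtain
$\approx_3$ from $\approx_2$ by Lemma~\ref{lem:transfer}(ii).

Let $x\approx_3y$ and $uxv,uyv\in L$. We show that $x\equiv y$. If $uxv$ is
tame, or if $x$ lies within its center, this follows from \eqref{eq:flat} and
Proposition~\ref{prop:beside}(i). Otherwise let $c$ be the center of $uxv$.

\emph{Case 1: $x$ does not contain the center.}
By symmetry assume that $x$ begins to the left of the center. Write
$x=x_1c_1$, where $c_1$ is the possibly empty part of $x$ inside the center.
Then $y=y_1c_2$ with $y_1\approx_1x_1$ and $c_2\approx_1c_1$, and
Proposition~\ref{prop:beside}(i) gives $c_2\equiv c_1$. So $x_1$ and $y_1$
both fill $(u,c_1v)$, and $c_1v$ contains $c$. By
Proposition~\ref{prop:beside}(ii), $x_1\equiv y_1$. Hence $x\equiv y$.

\emph{Case 2: $x=x_1cx_2$.}
Then $y=y_1c'y_2$ with $y_i\approx_2x_i$ and $c'\approx_2c$. As before,
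$c'\equiv c$. Let $t\equiv c$ with $|t|\le r_0$. The last member of the chain
of $uxv$ that lies within $x$ reaches an end of $x$. By symmetry assume that
it is $x_1cz$, where $x_2=ze$, and let $C$ be its class. Since $x_1tz\in C$
and $x_1\approx_2y_1$, there is $z'\approx_1z$ with $y_1tz'\in C$. Thus
\[
 x\equiv y_1t\,z'e,\qquad y\equiv y_1t\,y_2,\qquad
 z'e\approx_1x_2\approx_1y_2 .
\]
Both $z'e$ and $y_2$ therefore fill $(uy_1t,v)$. By
Proposition~\ref{prop:beside}(ii), $z'e\equiv y_2$, and again $x\equiv y$.

So the finite congruence $\approx_3$ separates all conflicting pairs.
\end{proof}

\begin{remark}
The size of the semigroup is not bounded in terms of the local index. The
language $\{ba^n,ba^{n+n!},ca^n\}$ has local index at most $3$. The words
$a^n$ and $a^{n+n!}$ conflict in it, and every semigroup with at most $n$
elements identifies them.
\end{remark}

\section{Expressiveness and Boundaries}

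\subsection{Two applications}

The theorem supplies typings where none is apparent. In the next statement,
$M$ may be an infinite group with no nontrivial finite quotient.

\begin{corollary}
Let $\varphi:\Sigma^*\to M$ be a morphism into a cancellative monoid, let
$F\subseteq M$ be finite, and let $R$ be regular. If $R\cap\varphi^{-1}(F)$ is
linear, then it belongs to $\RS$.
\end{corollary}
\begin{proof}
The words filling one context have at most $|F|$ images under $\varphi$. The
class of a word is determined by this image and by its image in the syntactic
monoid of $R$.
\end{proof}

Linearity itself can also be expressed through syntactic classes.

\begin{corollary}
A context-free language is a linear member of $\RS$ if and only if its local
index is finite and none of its words has two disjoint factors whose classes
are both nonregular.
\end{corollary}
\begin{proof}
Necessity follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:unique}.
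Conversely, take a reduced grammar in Chomsky normal form. The yields of a
nonterminal lie in finitely many classes, so we may split it into one copy per
class and discard useless copies. No production then has two children with
nonregular classes. Regard the copies with regular classes as terminals, and
substitute their classes for them. This presents the language as the image of
a linear language under a regular substitution, so it is linear. Now apply
Theorem~\ref{thm:main}.
\end{proof}

\subsection{Finite conflict sets of unbounded size}

The obstruction lemma of \cite{kuriyama} concerns infinite conflict sets. Its
literal converse is false, so the bound in Theorem~\ref{thm:main}(iii) must be
uniform.

\begin{proposition}\label{prop:hamming}
Let $L_{\mathrm H}$ consist of the words $p\#q^R$ in which $p,q\in\{0,1\}^*$
have equal length and differ in at most one place. Then $L_{\mathrm H}$ is
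linear and has no infinite conflict set, but $L_{\mathrm H}\notin\RS$.
\end{proposition}
\begin{proof}
A linear grammar needs only to remember whether a mismatch has occurred. The
$n$ words of length $n$ with exactly one letter $1$ all fill
$(\lambda,\#0^n)$, and each such word $p$ is the only one of them that fills
$(\lambda,\#p^R)$. So $L_{\mathrm H}\notin\RS$.

In a conflict set, either every word contains $\#$ or none does. If none does,
all have the same length. Otherwise all have the same difference $\delta$
between the numbers of letters before and after $\#$. The class of such a word
is determined by its $|\delta|$ unmatched letters and by whether its matched
letters contain a mismatch. In both cases the set is finite.
\end{proof}

\subsection{A two-colorable language outside
\texorpdfstring{$\RS$}{RS}}

Let $T$ be the set of formulas generated by
$S\to a\mid\lb S\wedge S\rb\mid\lb S\vee S\rb$, and let
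$L_\wedge:=\lb T\wedge T\rb$ be the set of formulas whose main connective is
$\wedge$.

\begin{proposition}\label{prop:formula}
The context-free language $L_\wedge$ has a coloring with two colors, but
$L_\wedge\notin\RS$.
\end{proposition}
\begin{proof}
Consider the infinite automaton with states $(n,\downarrow)$ and
$(n,\uparrow)$ for $n\in\{0,1\}^*$, and with moves
\[
\begin{gathered}
(n,\downarrow)\xrightarrow{\;a\;}(n,\uparrow),\qquad
(n,\downarrow)\xrightarrow{\;\lb\;}(n0,\downarrow),\\
(n0,\uparrow)\xrightarrow{\wedge,\vee}(n1,\downarrow),\qquad
(n1,\uparrow)\xrightarrow{\;\rb\;}(n,\uparrow).
\end{gathered}
\]
Its paths from $(\lambda,\downarrow)$ to $(\lambda,\uparrow)$ are the
traversals of finite full binary trees, so it accepts $T$. Each letter acts as
a partial injection, and each formula acts as $a$ does.

Let $uxv\in T$. The context $(u,v)$ determines the states before and after
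$x$; let $n,n'$ be their nodes. A subformula whose root is not a proper
ancestor of $n$ or of $n'$ lies within $x$ or is disjoint from it. Collapse
all such subformulas to $a$. The inner nodes of the remaining tree are the
proper ancestors of $n$ and $n'$, and $x$ becomes the part of its traversal
between the two states. Up to the choice of connectives, this part depends
only on $(u,v)$. Hence words with a common context in $T$ act identically on
all states.

The depth of a connective in a word is the number of opening brackets before
it minus the number of closing brackets before it. Color a word by whether
$\wedge$ occurs among its connectives of least depth. Suppose that $x,y$ have
the same color and a common context in $L_\wedge$, and let $uxv\in L_\wedge$.
Then $uyv\in T$, and the two paths agree on $u$ and on $v$. The main
connective labels the move from $(0,\uparrow)$ to $(1,\downarrow)$. Either it
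is the same letter of $u$ or $v$ in both words, or it is the unique connective
of least depth in $x$ and in $y$. So $uyv\in L_\wedge$, and we have a
coloring.

Now let $h:\Sigma^*\to M$ be a morphism into a finite monoid. On $\{0,1\}^*$
define a morphism $A$ and an antimorphism $B$ by
\[
 A(0)=\lb,\qquad A(1)=\lb a{\wedge},\qquad
 B(0)={\wedge}a\rb,\qquad B(1)=\rb .
\]
Then $A(p)\,T\,B(p)\subseteq T$ for all $p$. The map
$g(p):=(h(A(p)),h(B(p)))$ is a morphism onto a submonoid $N$ of
$M\times M^{\mathrm{op}}$. Choose $e$ such that $g(e)$ is an idempotent of the
minimal ideal of $N$. Then $g(e)Ng(e)$ is a group. Choose $p_0,p_1$ such that
$g(p_i)$ is the inverse of $g(eie)$ in this group. It follows that
\begin{equation}\label{eq:rotation}
 g(p_00e)=g(p_11e)=g(p_01p_10e)=g(e).
\end{equation}
Put $F(p):=A(p)aB(p)$, and consider the formulas
\[
\begin{aligned}
w&:=\lb F(e)\wedge A(p_1)\lb F(e)\vee F(e)\rb B(p_1)\rb\\
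 &\phantom{:}=\lb A(e)\,a\,B(e)\wedge A(p_10e)\,a\,B(e)
      \vee A(e)\,a\,B(p_11e)\rb,\\
w'&:=\lb A(p_0)\lb F(e)\wedge F(p_10e)\rb B(p_0)\vee F(e)\rb\\
 &\phantom{:}=\lb A(p_00e)\,a\,B(e)\wedge A(p_10e)\,a\,B(p_01p_10e)
      \vee A(e)\,a\,B(e)\rb .
\end{aligned}
\]
By \eqref{eq:rotation}, $h(w)=h(w')$. Both words fill $(\lb a{\wedge},\rb)$,
but only $w$ belongs to $L_\wedge$. So $h$ identifies a conflicting pair.
\end{proof}

By Proposition~\ref{prop:color}, $L_\wedge$ can be reconstructed from positive
data with a computable two-coloring. On nonlinear targets, then, requiring a
morphism is a real restriction.

\subsection{A single branching step}

\begin{proposition}\label{prop:fork}
There is a context-free grammar in which every terminal derivation from the
start symbol uses exactly one nonlinear production, and whose language has
finite local index and conflict sets of unbounded size.
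\end{proposition}

The construction is given in Appendix~\ref{app:fork}.

\section{Conclusion}

A linear language can be made substitutable by a finite semigroup exactly when
the number of syntactic classes that fit a context is bounded. For such
languages, a local count, a global coloring and an algebraic typing are
equivalent. For context-free languages they are three different conditions, by
Propositions~\ref{prop:formula} and~\ref{prop:fork}. A characterization of all
context-free members of $\RS$ will therefore need a further condition. We also
leave open whether finiteness of the local index is decidable for
deterministic one-turn pushdown automata.

\appendix
\section{Proof of Proposition~\ref{prop:fork}}\label{app:fork}

\paragraph{The language.}
We use the digits $0,1,2$ and the separators $\#,\$,\natural$. A \emph{mode}
consists of a word $\sigma$, an injective morphism $\theta$ on digit words,
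and two digits $b,b'$. There are two modes:
\[
\begin{array}{llll}
\sigma=120,&\theta:0\mapsto0,\ 1\mapsto10,\ 2\mapsto20,&b=2,&b'=0;\\
\sigma=\lambda,&\theta\text{ the identity},&b=0,&b'=1.
\end{array}
\]
Let $L$ consist of the words $U\#P^R\$Q\natural V^R$, with $U,P,Q,V$ digit
words, such that
\[
 U=wbP\quad\text{and}\quad V=\sigma\theta(w)b'Q
\]
for some mode and some digit word $w$. It is generated by
\[
\begin{gathered}
 S\to S_m\sigma^R,\qquad S_m\to aS_m\theta(a)^R\mid bH\$H'b',\\
 H\to aHa\mid\#,\qquad H'\to aH'a\mid\natural,
\end{gathered}
\]
where $m$ ranges over the modes and $a$ over the digits.

Each of $b,b'$ determines the mode. In a given mode, each of the pairs
$(U,P)$, $(Q,V)$ and $(U,V)$ determines $w$. For the last pair, this holds
because $\theta(b)$ begins with $b$ and $b\ne b'$. Also $a\#a\equiv\#$ and
$a\natural a\equiv\natural$ for every digit $a$.

\paragraph{Unbounded conflict sets.}
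Using the first mode, put $w_0:=1$ and $w_n:=\sigma\theta(w_{n-1})$. By
induction, $w_n=w_{n-1}20^n10^n$. For $0\le i\le N$, let
$x_i:=\#0^{2i}\$0^{2(N-i)}\natural$. Given $i>j$, put
\[
 n:=2(i-j)-1,\qquad U:=w_{n-1}20^{2i},\qquad V:=w_n0^{2(N-i)+1}.
\]
Then $x_i$ fills $(U,V^R)$ in the first mode, with $w=w_{n-1}$. The word $x_j$
fills it in the second mode, with $w=w_{n-1}20^n$. Moreover, $x_j$ fills
$(0^{2j+1},0^{2(N-j)}1)$, whose left part is too short for $x_i$. So
$\{x_0,\ldots,x_N\}$ is a conflict set.

\paragraph{Finite local index.}
Fix a context and a mode. We bound the number of classes of words $x$ that
fill the context in this mode. The context determines which separators occur
in $x$.

If $x$ has no separator, or only $\$$, then the context contains three of
$U,P,Q,V$, or contains $U$ and $V$. It therefore determines $x$.

If the only separator is $\#$, the context determines $w$. Write
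$x=U''\#P''^R$. Then $U'U''=wbP'P''$ for words $U',P'$ given by the context.
Canceling around $\#$ makes one of $U'',P''$ empty and determines the other.
The case of $\natural$ alone is the same.

If $x$ contains $\#$ and $\$$ but not $\natural$, its contexts are the pairs
$(U',Q'\natural Q'^RV'^R)$ such that $x\natural$ fills $(U',V'^R)$. So the
class of $x\natural$ determines that of $x$. This case and its mirror image
thus reduce to the remaining one.

Finally, let $x$ contain all three separators, and write the context as
$(U',V'^R)$. Cancel around $\#$ and $\natural$ as far as possible within $x$.
There are four cases, according to where the distinguished digits $b,b'$ lie.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item \emph{Both lie in the context.} Then $U=U'$ and $V=V'$, which determine
$x$.

\item \emph{Both lie in $x$.} Then $x=yb\#\$\natural b'z^R$ with
$\sigma\theta(U'y)=V'z$. The words $ab\#\$\natural b'\theta(a)^R$ and
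$b\#\$\natural b'$ are congruent, so we may assume that $y=\lambda$ or
$|z|\le1$. Each of $y,z$ determines the other. This leaves at most five
classes.

\item \emph{Only $b$ lies in $x$.} Then $x=yb\#\$Q\natural$. It fills
$(\bar U,\bar V^R)$ exactly when
$\bar V=\sigma\theta(\bar U)\,\theta(y)b'Q$. The word $\theta(y)b'Q$ is
determined by $(U',V')$, so there is one class.

\item \emph{Only $b'$ lies in $x$.} Then $x=\#P^R\$\natural b'z^R$ with
$U'=wbP$ and $\sigma\theta(w)=V'z$. At most one such $x$ has $z=\lambda$.
Among the others, let $(\hat w,\hat z)$ be the pair $(w,z)$ with $w$ shortest.
Each of them has $w=\hat wy$ and $z=\hat z\theta(y)$ for some $y$. In the
first mode $\hat z$ ends in $0$, and every $0$ in a word
$\sigma\theta(\bar w)$ ends either $\sigma$ or the image of a digit. So in
both modes, $x$ fills $(\bar U,\bar V^R)$ exactly when $\bar U=\bar w\,ybP$
and $\sigma\theta(\bar w)=\bar V\hat z$ for some $\bar w$. The words $\hat z$
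and $ybP$ are determined by $(U',V')$. There are thus at most two classes.
\end{enumerate}
These bounds do not depend on the context, so $\iota(L)$ is finite. \qed

\begin{thebibliography}{99}
\bibitem{ab} J.-M. Autebert and L. Boasson. The equivalence of pre-NTS
grammars is decidable. \emph{Mathematical Systems Theory} 25, 1992.

\bibitem{bfm} P. Barcel\'o, D. Figueira and R. Morvan. Separating automatic
relations. In \emph{MFCS}, 2023. arXiv:2305.08727.

\bibitem{bs} J. P. Bell and D. Smertnig. Noncommutative rational P\'olya
series. \emph{Selecta Mathematica} 27, 2021. See also arXiv:2209.02260.

\bibitem{berstel} J. Berstel. \emph{Transductions and Context-Free Languages}.
Teubner, 1979.

\bibitem{bc} M. Boja\'nczyk and T. Colcombet. Tree-walking automata cannot be
determinized. \emph{Theoretical Computer Science} 350, 2006.

\bibitem{ce} A. Clark and R. Eyraud. Polynomial identification in the limit of
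substitutable context-free languages. \emph{Journal of Machine Learning
Research} 8:1725--1745, 2007.

\bibitem{cp} T. Colcombet and D. Petri\c{s}an. Automata in the category of
glued vector spaces. In \emph{MFCS}, 2017.

\bibitem{cv} R. Cole and U. Vishkin. Deterministic coin tossing with
applications to optimal parallel list ranking. \emph{Information and Control}
70, 1986.

\bibitem{gold} E. M. Gold. Language identification in the limit.
\emph{Information and Control} 10, 1967.

\bibitem{hk} T. Harju and J. Karhum\"aki. The equivalence problem of multitape
finite automata. \emph{Theoretical Computer Science} 78, 1991.

\bibitem{johnson} J. H. Johnson. Rational equivalence relations.
\emph{Theoretical Computer Science} 47, 1986.

\bibitem{kk} M. Kanazawa and T. Kapp\'e. Decision problems for
Clark-congruential languages. In \emph{ICGI}, 2018. arXiv:1805.04402.

\bibitem{kopczynski} E. Kopczy\'nski. Invisible pushdown languages. In
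\emph{LICS}, 2016.

\bibitem{kuriyama} T. Kuriyama. Distributional learning of context-free
languages under fixed finite-semigroup typing. arXiv:1409.6247, revised
version.

\bibitem{kuriyama-compression} T. Kuriyama. Finite-monoid compression in
syntactic concept lattices: arity hierarchies and a pseudovariety trichotomy.
arXiv:2608.29639, 2026.

\bibitem{kuriyama-tradeoffs} T. Kuriyama. Observer--fragmentation--exposure
tradeoffs: from rectangular CFG exposure to ordered MCFG scheduling.
arXiv:2609.34560, 2026.

\bibitem{ms} D. E. Muller and P. E. Schupp. Groups, the theory of ends, and
context-free languages. \emph{Journal of Computer and System Sciences} 26,
1983.

\bibitem{neumann} B. H. Neumann. On ordered division rings. \emph{Transactions
of the American Mathematical Society} 66, 1949.

\bibitem{sds} J. Sakarovitch and R. de Souza. Lexicographic decomposition of
$k$-valued transducers. \emph{Theory of Computing Systems} 47, 2010.

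\bibitem{yoshinaka} R. Yoshinaka. Identification in the limit of
$k,l$-substitutable context-free languages. In \emph{ICGI}, 2008.
\end{thebibliography}
\end{document}
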